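# How Small Can the Violation Set of a Control Lyapunov Barrier Function Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learned control Lyapunov barrier functions are often stated in terms of the volume of the set where the dissipation inequality fails. Obstacles and nonholonomic constraints are known to keep this set from being empty. We determine how small it can be, given the decay rate $\lambda$ and a bound $B$ on the Hessian of the certificate. For the single integrator in $\mathbb R^n$, the least volume is asymptotically an explicit multiple of $(\lambda/B)^n$, in which the geometry enters only through a Morse number. With $m$ inputs, every unit of difference in Euler characteristic between the safe set and the goal costs at least a constant times $(\lambda/B)^{(n+m)/2}$. This order is attained whenever there is a navigation function with linearly controllable critical points. For driftless systems with $m<n$, the order is $(\lambda/B)^m(1+\lambda B^{m/2-1})$, already on a small ball without obstacles. In particular, in the presence of an obstacle, the usual Lipschitz estimate of the almost Lyapunov buffer cannot tend to zero, however the certificate is trained.

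## 1 Introduction

A control Lyapunov barrier function (CLBF) certifies with one inequality that a system can reach a goal while remaining in a safe set [1]. In high dimensions such functions are learned from samples [2, 3], and the inequality then holds only outside a *violation set*. The volume of this set is easy to estimate, which makes it a convenient measure of quality.

**Almost Lyapunov Functions.** Liu, Liberzon and Zharnitsky [4] and Boffi et al. [5] give conditions under which a small violation set implies convergence to a neighborhood of the goal. Cheng, Tang and Yang [3] base their diffusion planner $S^2$Diff on this principle. Under a Hessian bound, they state that violation volume $\epsilon$ adds a buffer of order $\epsilon^{1/n}$ to exponential decay, and they argue that more data drives $\epsilon$ to zero. Their benchmarks include underactuated vehicles among obstacles, and they report violation rates between $0.5\%$ and $2.4\%$.

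**Topological Obstructions.** Some violations cannot be trained away. Obstacles force critical points [6], and bounded obstacles therefore rule out smooth CLBFs [7]. Brockett's condition [8] rules out smooth certificates for nonholonomic systems. It has been extended to safety by Kvalheim and Koditschek [9] and to barrier functions by de Sa and Ames [10]. These results do not measure the set on which a certificate must fail.

**Contribution.** We introduce the *least violation volume* $\epsilon^*(\lambda,B)$ and prove matching upper and lower bounds for three classes of systems (Table 1). A ball around one forced critical point gives the elementary estimate $\epsilon^*\gtrsim(\lambda/B)^n$. Under full actuation we find the exact asymptotic constant. Under underactuation we show that this estimate has the wrong exponent, and we find the right one.

**Related Work.** Baryshnikov [11] bounds the topological complexity of the discontinuity set of a stabilizing feedback. We know of no earlier sharp result on violation volume. Averaging Morse inequalities over linear functions is the method of Milnor [12] and of Chern and Lashof [13] for total curvature. Applying a degree argument to a family of perturbations is the method of [8–10]. Our construction uses a state-dependent gain, as in finite-time stabilization [14]. The new ingredients are a family of perturbations adapted to the drift and a multiscale construction that respects the Hessian bound.

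*Table 1: The least violation volume, with $\nu=\lambda/B$. The hypotheses are given in Section 3.3.*

| Dynamics | Obstruction | Least violation volume |
|---|---|---|
| Single integrator | Morse number $\mathcal M$ | $(1+o(1))\,\mathcal M\,\omega_n(a\nu)^n$ |
| Navigable, $m$ inputs | Euler characteristic | $\asymp\nu^{(n+m)/2}$ |
| Driftless, $m<n$ inputs | Present on small balls | $\asymp\nu^m(1+\lambda B^{m/2-1})$ |

## 2 Preliminary

We study the system
$$\dot x=f(x,u)=f_0(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad |u|\le1,$$
where $f_0$ and $G$ are smooth and $G(x)$ has rank $m\ge1$. Put
$$H(x,p)=\min_{|u|\le1}p\cdot f(x,u)=p\cdot f_0(x)-|G(x)^\top p|,$$
so that $H(x,\nabla V)=\min_u\mathcal L_fV$.

The goal set $\mathcal X_g$ and the safe set $\mathcal X_s$ are nonempty compact domains with smooth boundary, and $\mathcal X_g\subset\operatorname{int}\mathcal X_s$. Let $N=\mathcal X_s\setminus\operatorname{int}\mathcal X_g$. On $\partial N$, let $\mathbf n$ be the outward unit normal of $\mathcal X_g$ or of $\mathcal X_s$, respectively. Fix levels $0<a<c$.

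**Definition 2.1 (Candidate CLBF).** A function $V\in C^2(N)$ is a *candidate* if:

- *Goal level:* $V=a$ on $\partial\mathcal X_g$.
- *Safe level:* $V=c$ on $\partial\mathcal X_s$.
- *Interior:* $a<V<c$ on $\operatorname{int}N$.
- *Regular boundary:* $|\nabla V|\ge1$ on $\partial N$.

Its *violation set* at rate $\lambda>0$ is
$$\Omega_V=\{x\in N:\ H(x,\nabla V(x))+\lambda V(x)>0\}.$$

**Remark 2.2.** The threshold $1$ is a normalization, since $V$, $a$ and $c$ can be multiplied by a common constant. Every candidate satisfies $\nabla V=|\nabla V|\,\mathbf n$ on $\partial N$. On $\Omega_V$ no input achieves dissipation, so our lower bounds hold for every policy, whether optimized or sampled. We do not count violations inside the goal or outside the safe set.

**Problem Definition.** With the operator norm on Hessians, the least violation volume is
$$\epsilon^*(\lambda,B)=\inf\{\operatorname{Vol}(\Omega_V):\ V\text{ is a candidate},\ \|\nabla^2V\|\le B\text{ on }N\}.$$
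Our question is the following.

> *How much of the violation volume is forced by the control problem, regardless of how the certificate is learned?*

Two invariants appear in the answer. The *Morse number* $\mathcal M$ is the least number of critical points of a smooth candidate whose critical points are all nondegenerate. It depends only on the diffeomorphism type of $(\mathcal X_s,\mathcal X_g)$. The second invariant is the difference of Euler characteristics $\Delta\chi=\chi(\mathcal X_s)-\chi(\mathcal X_g)$.

## 3 Method

The argument has three parts. (a) A counting inequality converts topology into volume. (b) A construction shrinks the violation set of a navigation function. (c) Together they give the matching bounds. Full proofs are in Appendix C.

### 3.1 Lower Bounds via Counting

**Lemma 3.1 (Counting Inequality).** Let $\Psi:N\to\mathbb R^n$ be $C^1$ and let $\mathcal W\subset\mathbb R^n$ be open. Suppose that $\Psi^{-1}(\mathcal W)\subset\Omega_V$, that $|\det D\Psi|\le K$ on $\Psi^{-1}(\mathcal W)$, and that almost every $w\in\mathcal W$ has at least $k$ preimages. Then $\operatorname{Vol}(\Omega_V)\ge k\operatorname{Vol}(\mathcal W)/K$.

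*Proof.* By the area formula, $\int_{\Psi^{-1}(\mathcal W)}|\det D\Psi|\,dx=\int_{\mathcal W}\#\Psi^{-1}(w)\,dw$. ∎

The choice $\Psi=\nabla V$ detects states where the gradient is small. For an underactuated system, a large gradient also causes a violation if it points along the part $b(x)$ of the drift that is orthogonal to the inputs. We detect those states with a rescaling of $\nabla V-Bb$. The factor $B$ makes the derivatives of the two terms comparable.

### 3.2 Upper Bounds via Navigation Functions

An upper bound needs an assumption that the task can be performed. We use a controlled version of the navigation functions of [6].

**Definition 3.2 (Navigability).** The problem is *navigable* if there are a smooth candidate $\phi$, a smooth feedback $\bar u$ with $|\bar u|<1$, a finite set $Z\subset\operatorname{int}N$ and $\kappa>0$ such that
$$\nabla\phi(x)\cdot f(x,\bar u(x))\le-\kappa\min\{1,\operatorname{dist}(x,Z)^2\}\qquad\text{on }N.\tag{1}$$
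At each $z\in Z$ we also require that $\nabla\phi(z)=0$, that $f(z,\bar u(z))=0$, and that the linearization of $f$ at $(z,\bar u(z))$ is controllable.

We modify $\phi$ so that violations are confined to balls of radius about $\sqrt{\lambda/B}$ around $Z$. Under $\bar u$, trajectories can take an unbounded time to cross the surrounding annuli as $B\to\infty$, while $V$ has only the range $[a,c]$ to spend. We therefore raise the gain at intermediate distances from $Z$, and return it to its original value near $Z$.

### 3.3 Theoretical Results

Write $\nu=\lambda/B$, and let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$. The phrase "for small $\lambda$ and large $B$" means for all $\lambda\le\lambda_0$ and $B\ge B_0$, with no relation between the two. It includes the limit $B\to\infty$ at a fixed rate.

**Theorem 3.3 (Morse Inequality for Violation Volume).**

(i) Let $f$ be any continuous dynamics, control-affine or not, with $|f|\le F$ on $N$. For all $B>0$ and $\lambda\le F/a$,
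$$\epsilon^*(\lambda,B)\ge\mathcal M\,\omega_n\,(a\nu/F)^n.$$

(ii) Let $f(x,u)=u$ with $m=n$. For every $\eta>0$, and for small $\lambda$ and large $B$,
$$\mathcal M\,\omega_n(a\nu)^n\le\epsilon^*(\lambda,B)\le(1+\eta)\,\mathcal M\,\omega_n(a\nu)^n.$$

**Theorem 3.4 (Violation Volume with $m$ Inputs).**

(i) Suppose that both sets are strictly control invariant, meaning that $H(x,\mathbf n)\le-\kappa_0<0$ on $\partial N$. For $B\ge1$ and $\lambda\le\min\{1,\kappa_0/a\}$,
$$\epsilon^*(\lambda,B)\ge\kappa\,|\Delta\chi|\,\nu^{(n+m)/2}.$$
Here $\kappa>0$ depends only on $n$, $a$, the $C^1$ bounds of $f_0$ and $G$ on $N$, and a lower bound there for the singular values of $G$.

(ii) If the problem is navigable, then $\epsilon^*(\lambda,B)\le C\nu^{(n+m)/2}$ for small $\lambda$ and large $B$.

Navigability implies strict control invariance. Hence every navigable problem with $\Delta\chi\ne0$ has $\epsilon^*\asymp\nu^{(n+m)/2}$.

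**Theorem 3.5 (Quantitative Brockett Obstruction).** Let $f_0=0$ and $m<n$. Let $\mathcal X_s$ and $\mathcal X_g$ be balls about the origin of radii $r$ and $r'\le r/2$, where $r$ is sufficiently small in terms of $G$. For small $\lambda$ and large $B$,
$$\epsilon^*(\lambda,B)\asymp\nu^m\big(1+\lambda B^{m/2-1}\big).$$

The first term in Theorem 3.5 comes from a tube joining the goal to the safe boundary. The second comes from thin caps where that tube meets $\partial N$.

In parts (i) of Theorems 3.3 and 3.4, the boundary hypotheses can be replaced by the requirement that dissipation holds on $\partial N$, with the same proofs. These two bounds therefore also apply to a learned certificate whose level sets were not prescribed.

**Consequence for the Almost Lyapunov Buffer.** In [3, Appendix C.2], the buffer is $\epsilon^{1/n}$ multiplied by a Lipschitz estimate for $\mathcal L_fV$ and divided by a decay rate below $\lambda$. That estimate contains $\|\nabla^2V\|_\infty\|f\|_\infty$. The resulting buffer is thus at least a constant times $\epsilon^{1/n}/\nu$.

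If $\mathcal M>0$, Theorem 3.3 bounds this quantity away from zero over all candidates. Under the hypothesis of Theorem 3.4(i) with $\Delta\chi\ne0$, it is at least $\kappa\nu^{-(n-m)/(2n)}$. At a fixed rate, $\epsilon\to0$ requires $B\to\infty$. For an underactuated system, this estimate of the buffer therefore diverges as the violation volume tends to zero.

## 4 Examples

We apply the theorems to three questions.

(1) *Does the shape of an obstacle matter?* For the single integrator, only its topology matters to leading order. Let the goal be a ball. If $\mathcal X_s$ is a ball in $\mathbb R^n$, $n\ge2$, with $k$ disjoint balls removed, then $\mathcal M=k$ by the Morse inequalities and [6]. In the plane this gives $\epsilon^*\sim k\pi(a\nu)^2$ as $\lambda\to0$ and $B\to\infty$, whatever the sizes and positions of the obstacles.

Now remove from a ball in $\mathbb R^3$ a tube around a knot. Here $\Delta\chi=0$, so the number of critical points is at least twice the number of those of index one. It is therefore at least twice the rank of the knot group. A system of $t$ unknotting tunnels gives a handle decomposition with $2t+2$ critical points. Thus $\mathcal M=2$ for a round hoop and $\mathcal M=4$ for a trefoil, which has rank two and tunnel number one. Knotting the obstacle doubles the least violation volume asymptotically, although the homology is unchanged.

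(2) *What changes when the input is a force?* Consider $\dot q=v$, $\dot v=u$ in $\mathbb R^d$, $d\ge2$. Let $\mathcal Q$ be a ball with $k\ge1$ disjoint balls removed. Take a Morse function $\varphi:\mathcal Q\to[0,c]$ with $\varphi^{-1}(c)=\partial\mathcal Q$ a regular level, a unique zero, and all other critical values above $a$. For small $\beta>0$ put
$$e=v/\beta+\nabla\varphi(q),\qquad\phi=\varphi+\tfrac12|e|^2,\qquad\mathcal X_s=\{\phi\le c\},\qquad\mathcal X_g=\{\phi\le a\}.$$
The feedback $\bar u=-\beta^2(\nabla\varphi+e)-\beta\,\nabla^2\varphi\,v$ is $O(\beta^2)$ on $\mathcal X_s$ and gives
$$\dot\phi=-\beta\big(|\nabla\varphi|^2+|e|^2\big).$$
After reparametrizing the values of $\phi$ to steepen it on $\partial N$, we see that the problem is navigable. The goal is a topological ball and $\mathcal X_s$ is homotopy equivalent to $\mathcal Q$, so $|\Delta\chi|=k$. Hence $\epsilon^*\asymp\nu^{3d/2}$. Counting critical points alone would give only $\nu^{2d}$.

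(3) *Does the order of the violation volume reveal controllability?* It need not. For the unicycle and for Brockett's integrator, Theorem 3.5 gives $\epsilon^*\asymp\nu^2$. It gives the same order for $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=0$, which cannot reach the goal from an open set of safe states.

## 5 Conclusion

The violation volume of a certificate with bounded Hessian has a floor set by topology and actuation. We determined its asymptotic constant for the single integrator. We determined its order for navigable problems with $\Delta\chi\neq0$, and for driftless systems on small balls. The upper bounds require a sufficiently small decay rate, and we do not claim that training attains them. One case remains open: underactuated navigable problems with $\Delta\chi=0<\mathcal M$. There our bounds place $\epsilon^*$ between the orders $\nu^n$ and $\nu^{(n+m)/2}$.

## Appendix A. Notation

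| Notation | Meaning |
|---|---|
| $\nu$ | $\lambda/B$ |
| $C,\kappa$ | positive constants that may change between lines and never depend on $\lambda$, $B$ or $V$ |
| $X\asymp Y$ | $\kappa Y\le X\le CY$ |
| $[t]^+$ | $\max\{t,0\}$ |

## Appendix B. Preliminaries

Besides Sard's theorem, the Morse lemma and the basic properties of the Brouwer degree, we use three classical results.

**Hopf's lemma** [15, §6]. The outward normal of a compact smooth domain $X\subset\mathbb R^n$ has degree $\chi(X)$. Consequently $\deg(\nabla V,N,0)=\Delta\chi$ for every candidate $V$.

**Disc theorem** [16, Ch. 8]. An orientation-preserving local diffeomorphism of $\mathbb R^n$ that fixes a point agrees near that point with a diffeomorphism supported in any prescribed neighborhood of it.

**Brunovský form** [17]. Let $(A,G_0)$ be controllable, with $G_0$ of rank $m$. There are a matrix $K_0$ and a basis in which $A+G_0K_0$ is a direct sum of $m$ shifts $(y_1,\dots,y_l)\mapsto(y_2,\dots,y_l,0)$. In this basis, the range of $G_0$ is spanned by the last basis vectors of the blocks.

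## Appendix C. Theoretical Guarantees

### C.1 Proof of Theorem 3.3

**Step 1. Lower bound.** Let $V$ be a candidate with $\|\nabla^2V\|\le B$, and let $\mathcal W=\{|w|<\lambda a/F\}$. If $\nabla V(x)\in\mathcal W$, then $H(x,\nabla V)>-\lambda a$, so $x\in\Omega_V$. Also $|\det\nabla^2V|\le B^n$.

For almost every $w\in\mathcal W$, the function $g=V-w\cdot x$ has only nondegenerate critical points. Moreover $\nabla g\cdot\mathbf n>0$ on $\partial N$, because $|w|<|\nabla V|$ there. We claim that $g$ has at least $\mathcal M$ critical points.

A close $C^2$ approximation preserves their number and nondegeneracy, so we may assume that $g$ is smooth. Take a collar $\partial\mathcal X_s\times[0,1]$ with coordinate $t$, such that $t=1$ on the boundary and $\partial_tg>0$. Let $\zeta(t)$ be smooth and nondecreasing, zero near $0$, with $\zeta(1)=1$ and $\zeta'(1)>0$. Replace $g$ on the collar by $g+\zeta(t)(L-g)$, where $L>\max g$. The new $t$-derivative is
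$$(1-\zeta)\,\partial_tg+\zeta'(L-g)>0,$$
so no critical point is created.

Make the symmetric change at $\partial\mathcal X_g$, using a constant below $\min g$. An increasing reparametrization of the values now gives a smooth candidate with the same critical points. This proves the claim. Lemma 3.1 with $\Psi=\nabla V$ gives (i), and hence the lower bound in (ii).

**Step 2. Normal form.** Fix $0<\eta\le1/4$ and a smooth Morse candidate $\phi$ with $\mathcal M$ critical points. Reparametrize its values, keeping slope one at $a$ and $c$, so that all critical values are below $(1+\eta)a$.

By the Morse lemma and the disc theorem, we may compose $\phi$ with a diffeomorphism so that
$$\phi=\phi(z)+\tfrac12\big(|x_+|^2-|x_-|^2\big)$$
on disjoint balls of radius $2R$ in $\operatorname{int}N$ about the critical points $z$. Here $x-z=(x_+,x_-)$ is an orthogonal splitting. Shrink $R$ so that $\phi<(1+\eta)a$ on these closed balls.

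**Step 3. Sharpening.** Put $B'=(1-\eta)B$ and $\rho=\lambda a/(\eta B')$. In each ball take a cutoff $0\le\zeta\le1$ that equals one on $|x-z|\le R$, and set
$$V=\phi+\zeta\,B'\rho\Big(\sqrt{\rho^2+|x_+|^2}-\sqrt{\rho^2+|x_-|^2}\Big).$$
Elsewhere set $V=\phi$.

The function multiplying $\zeta$ has Hessian norm at most $B'$. Its $C^1$ norm is at most $C\lambda$, because $B'\rho=\lambda a/\eta$. So for small $\lambda$ and large $B$, the function $V$ is a candidate with $\|\nabla^2V\|\le B'+C\le B$. It satisfies $V\le(1+\eta)a$ on the balls of radius $R$. Outside them, $|\nabla V|\ge\kappa-C\lambda\ge\lambda c$, so there is no violation.

Inside these balls, the gradients of the two summands point in the same direction in each of the blocks $x_\pm$. With $t=|x-z|$, this gives
$$|\nabla V|\ge\frac{\lambda a}{\eta}\,\frac{t}{\sqrt{\rho^2+t^2}}.$$
A violation therefore requires $t/\sqrt{\rho^2+t^2}<\eta(1+\eta)$, which implies $t\le(1+O(\eta))a\nu$. Hence $\operatorname{Vol}(\Omega_V)\le(1+O(\eta))\mathcal M\omega_n(a\nu)^n$, with an implied constant depending only on $n$. Since $\eta$ is arbitrary, (ii) follows. ∎

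### C.2 Proof of Theorem 3.4(i)

Let $V$ be a candidate with $\|\nabla^2V\|\le B$, let $F$ bound $|f|$ on $N$, and put $\mu=\lambda a$. Let $P(x)$ be the orthogonal projection onto the range of $G(x)$. Set $\Pi=I-P$ and $b=\Pi f_0$. Since $f=b+Pf$,
$$H(x,p)\ge p\cdot b-F|Pp|.$$

**Step 1. A family of violating gradients.** For $w\in\mathbb R^n$ with $|w|<1$, define
$$T=\frac{\mu}{2F}P+\sqrt{\mu B}\,\Pi,\qquad s_w=Bb+Tw,\qquad\Psi=T^{-1}(\nabla V-Bb).$$
At every point of $N$,
$$H(x,s_w)\ge B|b|^2-\sqrt{\mu B}\,|b|-\frac\mu2\ge-\frac{3\mu}4.\tag{2}$$
The equation $\Psi(x)=w$ means $\nabla V(x)=s_w(x)$. Since $\lambda V\ge\mu$, it follows that $\{|\Psi|<1\}\subset\Omega_V$.

**Step 2. Counting solutions.** On $\partial N$ we have $H(x,\nabla V)\le-\kappa_0\le-\mu$. By (2) and homogeneity, $H(x,ts_w)\ge-3\mu/4$ for $0\le t\le1$. Thus $\nabla V-ts_w$ never vanishes on $\partial N$.

By Hopf's lemma, the map $\nabla V-s_w=T(\Psi-w)$ has degree $\Delta\chi$. If $w$ is a regular value of $\Psi$, each zero of this map has index $\pm1$. So almost every $w$ in the unit ball has at least $|\Delta\chi|$ preimages.

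**Step 3. The Jacobian.** On $\{|\Psi|<1\}$ we have $|\nabla V|=|Bb+T\Psi|\le CB$. Differentiate the identities
$$P\Psi=\frac{2F}{\mu}P\nabla V,\qquad\Pi\Psi=\frac{\Pi\nabla V-Bb}{\sqrt{\mu B}}.$$
The terms $(DP)\Psi$ and $(D\Pi)\Psi$ are bounded on this set, and $\nu\le1$. We obtain
$$\|P\,D\Psi\|\le C\nu^{-1},\qquad\|\Pi\,D\Psi\|\le C\nu^{-1/2}.$$
Hadamard's inequality, in an orthonormal basis adapted to $P(x)$, gives
$$|\det D\Psi|\le C\nu^{-m}\nu^{-(n-m)/2}=C\nu^{-(n+m)/2}.$$
Lemma 3.1 completes the proof. ∎

### C.3 Proof of Theorem 3.4(ii)

We change $\phi$ only in disjoint balls of a fixed small radius $R$ about the points of $Z$. Outside these balls, (1) excludes violations for small $\lambda$.

Translate one point of $Z$ to the origin and write
$$\psi=\phi-\phi(0),\quad Q=\nabla^2\phi(0),\quad u_0=\bar u(0),\quad A=\partial_xf(0,u_0),\quad G_0=G(0),\quad A_c=A+G_0D\bar u(0).$$
The second-order part of (1) is
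$$Qy\cdot A_cy\le-\kappa|y|^2.\tag{3}$$
In particular, $Q$ is invertible. Let $\rho=2^{-J}R$, where the integer $J\ge1$ is chosen last. All constants below are independent of $J$.

**Step 1. Speeding up the linearization.** Let $A_0=A+G_0K_0$ be in Brunovský form. Let $E$ multiply the $i$th coordinate of each block by $i-1$. For $\gamma\ge1$,
$$A_0\gamma^E=\gamma\,\gamma^EA_0,\qquad\|\gamma^{-E}\|\le C,\qquad\|\gamma^E\|\le C\gamma^{n-1}.$$
The map $\gamma^E$ preserves the range of $G_0$, and that range contains the ranges of $A-A_0$ and $A_c-A_0$. So for each $y$ and $\gamma$ there is $v\in\mathbb R^m$ with
$$A\gamma^Ey+G_0v=\gamma\,\gamma^EA_cy,\qquad|v|\le C\gamma^n|y|.\tag{4}$$

**Step 2. A slowly varying gain.** Put $\ell_0(t)=\min\{t-\log\rho,\ \log R-t\}$. Let $\ell$ be the convolution of $[\ell_0-1]^+$ with a fixed mollifier supported in $[-1,1]$. Then
$$[\ell_0-2]^+\le\ell\le[\ell_0]^+,\qquad|\ell'|\le1,\qquad|\ell''|\le C.$$
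For a small $\theta\in(0,1/(2n)]$ define
$$\gamma(y)=\exp\big(\theta\,\ell(\log|y|)\big),\qquad\Theta(y)=\gamma(y)^Ey.$$
We have $\gamma=1$ for $|y|\le\rho$ and for $|y|\ge R$. Also $\gamma^{2n}|y|\le R$ for $|y|\le R$.

The derivative is $D\Theta=\gamma^E(I+M)$, where $M=Ey\,(\nabla\log\gamma)^\top$ has norm at most $C\theta$. For small $\theta$, the map $\Theta$ is a proper local diffeomorphism of $\mathbb R^n$, hence a diffeomorphism. It preserves the ball $|y|\le R$, since it fixes the complement.

The derivatives of $M$ and $\gamma^{-E}$ vanish for $|y|<\rho$ and are $O(1/|y|)$ elsewhere. Therefore, at $x=\Theta(y)$,
$$\|D(\Theta^{-1})\|\le C,\qquad\|D^2(\Theta^{-1})\|\le\frac{C}{\rho+|y|}.\tag{5}$$

For $|y|\le R$, apply at $x=\Theta(y)$ the input $u_0+v$, where $v$ is given by (4) with $\gamma=\gamma(y)$. Since $|v|\le CR$ and $|u_0|<1$, this input is admissible for small $R$. The error in linearizing $f$ is
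$$O(|x|^2+|x||v|)=O(\gamma^{2n}|y|^2)=O(R|y|).$$
So the velocity in the $y$ coordinates, $Y=(D\Theta)^{-1}f(x,u_0+v)$, satisfies
$$|Y-\gamma A_cy|\le C(\theta+R)\,\gamma|y|,$$
with $C$ independent of $\theta$ and $R$. By (3) and $\nabla\psi=Qy+O(|y|^2)$, we can now fix $\theta$ and $R$ so that
$$Y\cdot\nabla\psi(y)\le-\kappa_1\gamma|y|^2,\qquad|Y|\le C_1\gamma|y|\qquad\text{for }|y|\le R.\tag{6}$$

**Step 3. A bounded function that decreases at every scale.** Put $\tau=\kappa_1/(4C_1)$. Let $S$ be smooth and nondecreasing, with $S(t)=t$ for $|t|\le\tau/2$ and $S'(t)=0$ for $|t|\ge\tau$. Choose $L\ge1$ with $|\psi(y)|\le\frac\tau2L^2|y|^2$ on $|y|\le R$. For $0\le j\le J$ set
$$r_j=L2^j\rho,\qquad q_j(y)=\frac{\psi(y)}{r_j^2+|y|^2},\qquad\gamma_j=2^{\theta\min\{j,\,J-j\}},$$
and define
$$W=\sum_{j=0}^J\gamma_j^{-1}S(q_j).$$
We have $\sum_j\gamma_j^{-1}\le C$, and $\|D^iq_j\|\le C(r_j+|y|)^{-i}$ for $i=0,1,2$. Hence
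$$\|D^iW\|\le C(\rho+|y|)^{-i},\qquad i=0,1,2.\tag{7}$$
Wherever $|q_j|\le\tau$, the bounds (6) give
$$Y\cdot\nabla q_j=\frac{Y\cdot\nabla\psi-2q_j\,y\cdot Y}{r_j^2+|y|^2}\le-\frac{\kappa_1}{2}\,\frac{\gamma|y|^2}{r_j^2+|y|^2}.$$
Thus every summand of $W$ is nonincreasing along $Y$.

Moreover, $S'(q_j)=1$ for $|y|\le2^j\rho$. If $|y|\le\rho$, keep only the summand $j=0$. Otherwise keep a summand with $2^{j-1}\rho\le|y|\le2^j\rho$, for which $\gamma(y)\ge\gamma_j/C$. In both cases,
$$Y\cdot\nabla W\le-\kappa_2\min\{1,\ |y|^2/\rho^2\}.\tag{8}$$

**Step 4. The certificate.** Let $\zeta$ be a fixed cutoff supported in $|y|<R$ and equal to one on $|y|\le R/2$. For a constant $\Lambda>0$ define
$$V(\Theta(y))=\phi(y)+\Lambda\lambda\,\zeta(y)W(y).$$
On $|x|\le\rho$ we have $x=y$ and $V=\phi(0)+g\psi$, where
$$g(x)=1+\Lambda\lambda\sum_j\frac{1}{\gamma_j(r_j^2+|x|^2)}.$$
Put $g_0=g(0)$. For $0<\sigma\le1$ and $|x|\le\sigma\rho$, termwise estimates give
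$$|g-g_0|+|x||\nabla g|+|x|^2\|\nabla^2g\|\le C\sigma^2g_0.$$
So $\|\nabla^2V/g_0-Q\|\le C\sigma$ there, with $C$ independent of $\Lambda$. Fix $\sigma$ so that $C\sigma\le\frac12\|Q^{-1}\|^{-1}$. Then $x\mapsto\nabla V(x)/g_0$ is uniformly bi-Lipschitz on the ball $|x|\le\sigma\rho$, which we call the *core*. Now fix $\Lambda=c/(\kappa_2\sigma^2)$.

For small $\lambda$, the function $V$ is a candidate by (7). We have $H(x,\nabla V)\le Y\cdot\nabla(V\circ\Theta)$, and we bound the right side in two regions.

- For $\sigma\rho\le|y|\le R/2$, it is at most $-\lambda c$ by (6) and (8).
- For $R/2\le|y|\le R$, we have $1\le\gamma\le2$. So it is at most $-\kappa_1R^2/4+C\lambda$, which is below $-\lambda c$ for small $\lambda$.

All violations in this ball therefore lie in the core.

**Step 5. Volume and curvature.** Let $x$ be a violating point of the core, and put $p=\nabla V(x)/g_0$. Then $|p|\le C\rho$. Since $g_0\ge\Lambda\lambda/(L\rho)^2$,
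$$H(x,p)>-\lambda c/g_0\ge-C\rho^2.$$
On the other hand, $|f(x,u_0)|\le C\rho$, and all inputs within distance $1-|u_0|$ of $u_0$ are admissible. Hence
$$H(x,p)\le C\rho^2-(1-|u_0|)\,|G(x)^\top p|.$$
Since $\|G(x)-G_0\|\le C\rho$, it follows that $|G_0^\top p|\le C\rho^2$. The set $\{|p|\le C\rho,\ |G_0^\top p|\le C\rho^2\}$ has volume at most $C\rho^{n-m}\rho^{2m}$. By the bi-Lipschitz property, the violations in the core have volume at most $C\rho^{n+m}$.

Finally, (5), (7), the bound $|\nabla\psi|\le C|y|$ and the chain rule give
$$\|\nabla^2V\|\le C_2(1+\lambda/\rho^2).$$
Enlarge $C_2$ so that it also bounds $\|\nabla^2\phi\|$ on $N$. For $B\ge2C_2$ and small $\lambda$, choose $J\ge1$ with $\sqrt{2C_2\nu}\le\rho\le2\sqrt{2C_2\nu}$. Then $\|\nabla^2V\|\le B$. Summing over $Z$ gives $\operatorname{Vol}(\Omega_V)\le C\nu^{(n+m)/2}$. ∎

### C.4 Proof of Theorem 3.5

Here $\Omega_V=\{|G^\top\nabla V|<\lambda V\}$, and the claimed order equals $\nu^m+\nu(\lambda/\sqrt B)^m$.

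**Step 1. Geometry.** Put
$$h(x)=G(x)^\top x,\qquad s=\frac{|x|^2-r'^2}{r^2-r'^2},\qquad d=\min\{s,1-s\}.$$
Since $Dh(0)=G(0)^\top$, for small $r$ we have
$$\xi\cdot(Dh\,G)\xi\ge\kappa|\xi|^2\qquad\text{on }\mathcal X_s,\text{ for all }\xi\in\mathbb R^m.\tag{9}$$
Near the origin, $\{h=0\}$ is a manifold of dimension $n-m\ge1$ through the origin. It therefore meets $\partial\mathcal X_s$ when $r$ is small.

At a zero of $h$ in $N$, the differential of $s$ is nonzero and vanishes on the range of $G$. By (9), $Dh$ is invertible on that range. So $(h,s)$ is a submersion at these points, and compactness gives
$$\operatorname{Vol}\{x\in N:\ |h|\le\alpha,\ d\le t\}\asymp\alpha^mt\qquad(0<\alpha,t\le1).\tag{10}$$

**Step 2. The tube.** Let $V$ be a candidate with $\|\nabla^2V\|\le B$, where $B\ge1$. Every point of $N$ is the vertex of a cone of fixed size contained in $N$. Taylor's formula along segments of length $\kappa/\sqrt B$ in that cone, together with $a\le V\le c$, gives $|\nabla V|\le C\sqrt B$. Consequently $\|D(G^\top\nabla V)\|\le CB$.

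Write $x=y+z$, with $y$ in the range of $G(0)$ and $z$ orthogonal to it. For $r/2<|z|<3r/4$, the slice of $N$ at $z$ is an $m$-dimensional disc of radius at least $r/2$. On its boundary,
$$G^\top\nabla V=\frac{|\nabla V|}{r}\,h,\qquad h=G(0)^\top y+O(r^2).$$
For small $r$, this map has norm at least $\kappa$ on the boundary of the disc. It is homotopic there, through nonvanishing maps, to $y\mapsto G(0)^\top y$, which has degree $\pm1$. So if $\lambda a\le\kappa$, it takes every value $w$ with $|w|<\lambda a$ on each such slice.

Apply Lemma 3.1 with
$$\Psi=(G^\top\nabla V,\ z),\qquad\mathcal W=\{|w|<\lambda a\}\times\{r/2<|z|<3r/4\},\qquad K=CB^m.$$
This gives $\operatorname{Vol}(\Omega_V)\ge\kappa\nu^m$.

**Step 3. The caps.** On $\partial N$ the gradient is radial, so $|G^\top\nabla V|\le C\sqrt B\,|h|$ there. Comparing $x\in N$ with its radial projections onto the two boundary spheres gives
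$$|G^\top\nabla V(x)|\le C\sqrt B\,|h(x)|+CB\,d(x).$$
Thus $\Omega_V$ contains $\{|h|\le\kappa\lambda/\sqrt B,\ d\le\kappa\nu\}$. By (10), $\operatorname{Vol}(\Omega_V)\ge\kappa\nu(\lambda/\sqrt B)^m$. Together with Step 2, this proves the lower bound.

**Step 4. A matching candidate.** Let $\nu\le\delta<1/8$. Fix a smooth function $\tau_0$ with $0\le\tau_0'\le1$, equal to $t$ for $t\le1$ and constant for $t\ge2$. Put $\tau(s)=\delta\tau_0(d/\delta)$. Choose a smooth increasing bijection $\Gamma:[0,1]\to[a,c]$ with
$$\kappa\le\Gamma'\le C/\delta,\qquad|\Gamma''|\le C/\delta^2,\qquad\Gamma'\ge\kappa/\delta\ \text{ where }d\le2\delta.$$
For a small constant $\eta>0$, define
$$\varrho=\sqrt{|h|^2+\tau^2+\nu^2},\qquad\Phi(t)=t+\tanh(t/\delta),\qquad V=\Gamma(s)+\eta\,\frac\tau\delta\,\Phi(\varrho).$$
The following bounds hold uniformly in $\delta$ and $\nu$:
$$\tau\le\min\{2\delta,\varrho\},\qquad\Phi(\varrho)\le C,\qquad1\le\Phi'\le2/\delta,\qquad|\Phi''|\le C/\delta^2,$$
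$$|\tau'|\le1,\qquad|\tau''|\le C/\delta,\qquad|\nabla\varrho|\le C,\qquad\|\nabla^2\varrho\|\le C/\varrho+C/\delta.$$
By the product and chain rules, they give $\|\nabla^2V\|\le C_3/\delta^2$. Take $\delta=\sqrt{C_3/B}$, which lies in the required range for small $\lambda$ and large $B$.

Regard $s$ and $h$ as independent variables. Then
$$\partial_sV=\Gamma'+\frac{\eta\tau'}{\delta}\Big(\Phi(\varrho)+\Phi'(\varrho)\frac{\tau^2}{\varrho}\Big).$$
The last term is $O(\eta/\delta)$ and vanishes for $d\ge2\delta$. Fix $\eta$ so that $\partial_sV\ge\Gamma'/2$. Then $V$ increases strictly from $a$ to $c$ as $s$ goes from $0$ to $1$. On $\partial N$ we have $\tau=0$, so $|\nabla V|\ge\kappa/\delta\ge1$. Hence $V$ is a candidate with $\|\nabla^2V\|\le B$.

**Step 5. Its violation set.** Take the inner product of $G^\top\nabla V$ with $h$, and use (9) together with $G^\top\nabla s=2h/(r^2-r'^2)$. On $\Omega_V$ this gives
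$$\Gamma'(s)\,|h|+\frac{\tau\,\Phi'(\varrho)}{\delta\varrho}\,|h|\le C\lambda.\tag{11}$$
If $d\le\delta$, the first term yields $|h|\le C\lambda\delta$. If $d\ge\delta$ and $|h|>\delta$, then $\tau\ge\delta$ and $\varrho\le3|h|$. The second term is then at least $1/3$, which is impossible for small $\lambda$.

So $|h|\le\delta$ throughout $\Omega_V$. It follows that $\varrho\le3\delta$ and $\Phi'(\varrho)\ge\kappa/\delta$ there, and (11) gives
$$\tau|h|\le C\lambda\delta^2\varrho\le C\nu\varrho.$$
If both $\tau$ and $|h|$ exceed $\nu$, then $\varrho\le\sqrt3\max\{\tau,|h|\}$. Hence $\min\{\tau,|h|\}\le C\nu$ in every case.

For small $\lambda$ we have $C\nu<\delta$, so $\tau\le C\nu$ forces $d=\tau$. Therefore
$$\Omega_V\subset\{|h|\le C\nu\}\ \cup\ \{|h|\le C\lambda/\sqrt B,\ d\le C\nu\}.$$
By (10), its volume is at most $C\nu^m+C\nu(\lambda/\sqrt B)^m$. ∎
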